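# How much clutter can multiple target tracking tolerate? The consistency threshold and optimal accuracy for planar Brownian targets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Targets move in the plane as Brownian motions with variance $\sigma^2$ per coordinate per unit time, and are imaged every $\Delta$ time units. Each is detected with probability $p$, without measurement error, and every image contains Poisson false alarms of intensity $\lambda$. These parameters are known. We show that the limits of tracking are set by the time scale
$$\tau=\Delta\exp(4\pi\lambda\sigma^2\Delta/p^2).$$
For one target with known starting point, and $\lambda\sigma^2\Delta$ above an absolute constant, the smallest long-run mean squared error is within absolute constant factors of $\sigma^2\tau$, for both filtering and smoothing. We then consider finitely many targets that are born, die, split and merge as in Storlie, Hannig & Lee (2011), and let $\Delta\to0$ with $\sigma$ and $p$ fixed. The number of targets, the events and the tracks can be recovered consistently if and only if $\tau\to0$. In that case the event times can be estimated with error $O_P(\tau)$.

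**AMS subject classifications:** Primary 60G35; secondary 62M20, 60G55, 82B44.

**Keywords and phrases:** Clutter, directed polymer, in-fill asymptotics, merging, missed detections, multiple target tracking, splitting.

## 1. Introduction

A tracking system receives a list of points from each image in a sequence. From these lists it must decide how many targets there were, where they went, and when they appeared, vanished, split or merged. For faint targets the detection threshold has to be set low, and nearly all of the points are then false alarms, or clutter. The basic design question is how much clutter can be accepted at a given frame rate, and at what cost in accuracy.

Storlie, Hannig & Lee (2011) studied tracking as the frame rate grows. For the model of Storlie, Lee, Hannig & Nychka (2009), with false alarms and missed detections removed, they proved that maximum likelihood eventually finds the correct solution. They asked when consistent tracking is possible and at what rate, and conjectured in their Remark 6 that consistency survives Poisson false alarms and Bernoulli missed detections.

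This article answers the two questions for that observation model, with known parameters and equally spaced frames. We take the object of inference to be the events and the tracks, and do not attempt to label individual detections. In this sense consistency holds even when the clutter intensity grows with the frame rate. We find exactly how fast it may grow, and we find the optimal accuracy for a single target up to absolute constants.

### 1.1. A first description of tracking in clutter

A target moves about $\sigma\sqrt\Delta$ between frames. The number of false alarms within one step of it is therefore of order $\Lambda=\lambda\sigma^2\Delta$. When $\Lambda$ is large, every point has many plausible successors, and one might expect tracking to be hopeless.

The evidence can still be pooled over all chains of points. Appending a point $u$ frames later to a chain multiplies the squared signal-to-noise ratio of the pooled statistic by $\kappa/u$, where $\kappa=p^2/(4\pi\Lambda)$. Summing over $u\le n$ gives about $\kappa\log n$. Long chains thus begin to outweigh short ones after $e^{1/\kappa}$ frames, that is, after time
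$$\tau=\Delta\exp(4\pi\lambda\sigma^2\Delta/p^2).\tag{1}$$
In this time the target moves about $\sigma\sqrt\tau$. The calculation involves only second moments, and by itself it neither produces a tracker nor rules out a better one. Our theorems show that the scales it suggests are the true ones.

### 1.2. Earlier work

The standard algorithms for tracking in clutter go back to Reid (1979) and Fortmann, Bar-Shalom & Scheffe (1983). Whether a target can be tracked at all was examined by Schoenecker, Willett & Bar-Shalom (2015), who compared the outputs that a tracker produces from targets and from clutter. Arias-Castro, Candès, Helgason & Zeitouni (2008) studied the detection of a path hidden in a noisy graph and noted its connection with directed polymers.

Kim & Lamacraft (2024) formulated Bayesian tracking of a random walk as a planted directed polymer. They also describe earlier mean-field and numerical work of Offer on clutter. McCulloch & Nahum (2026) predict, from renormalization arguments and simulations, that the error in two dimensions grows exponentially as the signal weakens. Theorem 1 proves a law of this kind for Poisson clutter, with the exact exponent and the prefactor determined up to a constant.

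The closest rigorous work concerns the two-dimensional lattice polymer: Lacoin (2010), Berger & Lacoin (2017), Berger, Caravenna & Turchi (2025) and Berger & Nakajima (2026). In tracking language, Berger et al. (2025) determine, up to constants, how long it takes to *detect* a lattice walk in independent noise. The lattice analogue of (1) is therefore known as a detection scale. To our knowledge, matching bounds on the error in *locating* the target, and the threshold for recovering a population of targets, are new.

We borrow three ideas from this literature.

- The third moment bound in Lemma 2 follows the approach of Dell'Antonio, Figari & Teta (1994), Caravenna, Sun & Zygouras (2019) and Gu, Quastel & Tsai (2021).
- The quadratic statistic in Proposition 1 is modeled on that of Lacoin (2010). We apply it to the outcomes of local likelihood ratio tests.
- The comparison between log likelihood and overlap in Lemma 4 is analogous to those of Carmona & Hu (2002) and Comets, Shiga & Yoshida (2003).

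All the estimates needed are proved here.

Section 2 describes the model and the estimate, Section 3 states the results, and Section 4 concludes. The proofs are in the appendices.

## 2. The tracking model

### 2.1. Event model

Finitely many targets live during $[0,1]$. Target $i$ is alive on $[\xi_i,\zeta_i]$, where $\xi_i<\zeta_i$. Every beginning $\xi_i>0$ and every ending $\zeta_i<1$ belongs to exactly one event. A birth consists of one beginning, and a death of one ending. A split consists of one ending and two beginnings at the same instant, and a merger of two endings and one beginning. Distinct events occur at distinct times.

We write $\mathcal H$ for the list of lifetimes and events. Its distribution is arbitrary.

### 2.2. Location model

Let $X_i(t)\in\mathbb R^2$ be the position of target $i$. Given $\mathcal H$, the *reference law* makes the paths independent Brownian motions with variance $\sigma^2$ per coordinate per unit time and standard Gaussian starting points $X_i(\xi_i)$. We assume only that the actual law of the paths given $\mathcal H$ is absolutely continuous with respect to the reference law.

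The model of Storlie et al. (2011) is of this form, after one axis is rescaled to equalize the two variances. Its drifts are covered by the Cameron–Martin theorem. Its children start at nondegenerate Gaussian offsets from their parents, and its conditioning at mergers multiplies the law by a bounded density.

### 2.3. Observation model

Frames are taken at times $\Delta,2\Delta,\dots$. In each frame, each living target is reported at its position with probability $p\in(0,1]$. The frame also contains a Poisson process of intensity $\lambda$ on $\mathbb R^2$. The detection indicators and Poisson processes are independent of one another and of the targets. Only the unlabeled set of points in each frame is observed, and $\sigma,p,\lambda$ are known.

### 2.4. The tracking estimate

The estimate is built in three stages.

1. A likelihood ratio test is carried out in each space-time window whose duration is a small multiple of $\tau$. It performs only slightly better than guessing.
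2. These decisions are combined into a reliable test over a block whose duration is a large multiple of $\tau$.
3. Blocks are linked into paths, with a penalty for each failed test and for the distance traveled.

The definitions are given in Appendices B–E.

## 3. Main results: Optimal accuracy and consistency

The first theorem is not asymptotic, and its constants do not depend on $p$.

**Theorem 1.** *There are absolute constants $\Lambda_0,c,C>0$ with the following property. Let a single target follow $X(t)=\sigma B(t)$, $t\ge0$, where $B$ is a standard planar Brownian motion started at $0$. Let it be observed as in Section 2.3 with $\lambda\sigma^2\Delta\ge\Lambda_0$, and put $t_0=2\tau\log\log(\tau/\Delta)$.*

*(i) There is an estimate $\hat X(t)$, using only the frames up to time $t$, such that for all $t\ge0$,*
$$E\exp\left(\frac{|\hat X(t)-X(t)|}{C\sigma\sqrt\tau}\right)\le2.$$

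*(ii) For $t\ge t_0$, every estimate $\tilde X(t)$, even one using all past and future frames, satisfies*
$$E|\tilde X(t)-X(t)|^2\ge c\,\sigma^2\tau.$$

*(iii) Let $P_t$ be the law of the data if the target dies at time $t$. For $t\ge t_0$ and $u>0$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(P_{t+u}\|P_t)\le C(u+\Delta)/\tau$.*

For several targets we consider a sequence of experiments indexed by $k$.

**Condition 1.** The events and paths are as in Sections 2.1 and 2.2, and their law does not depend on $k$.

**Condition 2.** The $k$th experiment observes $[0,1]$ as in Section 2.3, with $\Delta=1/k$, a fixed $p$, and any intensity $\lambda_k\ge0$. We write $\tau_k$ for the value of (1).

**Theorem 2.** *Assume Conditions 1 and 2.*

*(i) Suppose $\tau_k\to0$. There is an estimate, possibly randomized, that with probability tending to one has the following properties, up to relabeling of the targets.*

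- *It has the correct number of targets.*
- *It has the correct sequence of events, with their types, parents and children.*
- *Its tracks satisfy $\max_i\sup_{\xi_i\le t\le\zeta_i}|\hat X_i(t)-X_i(t)|\le C'\sigma\sqrt{\tau_k}\log(1/\tau_k)$, with $C'$ independent of $k$.*

*Its errors in the event times are $O_P(\tau_k)$. If $\sum_k\tau_k^\gamma<\infty$ for some $\gamma>0$, the estimate can be chosen so that the three listed properties hold for all large $k$ almost surely.*

*(ii) Suppose $\tau_k$ is bounded away from zero along a subsequence. Along it, any test whose rejection probability tends to zero on pure clutter also has rejection probability tending to zero on the actual data.*

*Consequently, if the probability of there being no targets lies strictly between $0$ and $1$, the number of targets can be estimated consistently if and only if $\tau_k\to0$.*

The last proviso holds in the model of Storlie et al. (2011).

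**Remark 1.** The condition $\tau_k\to0$ reads
$$\log k-\frac{4\pi\sigma^2\lambda_k}{p^2k}\to\infty.$$
For example, let $\lambda_k=\beta p^2k\log k/(4\pi\sigma^2)$, so that $\tau_k=k^{\beta-1}$. If $0<\beta<1$, the events are eventually recovered almost surely, and the optimal error in Theorem 1 is of exact order $k^{-(1-\beta)/2}$. If $\beta\ge1$, even the presence of a target cannot be decided consistently.

**Remark 2.** By Theorem 1(iii) and Pinsker's inequality, death times that differ by a small multiple of $\tau$ cannot be told apart. In this sense the rate for event times in Theorem 2 is optimal. We do not claim that the logarithm in the uniform track error is optimal.

**Remark 3.** Selecting the single most likely association fails well below the threshold. Consider one target with known start and $p<1$. Each term of the likelihood (A1) below corresponds to one association. A term that uses $r$ points is at most $\{p/(2\pi\Lambda(1-p))\}^r$ times the term that uses none. Once $\Lambda>p/(2\pi(1-p))$, the maximum likelihood association therefore labels every point a false alarm, whatever the data. Summing over associations remains effective until $\Lambda$ is about $(p^2/4\pi)\log(1/\Delta)$.

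## 4. Conclusions & further work

For planar Brownian targets reported without measurement error, the scale (1) determines the optimal accuracy for one target and the boundary of consistency for many. Our constants are far from practical, and it would be useful to know whether the optimal mean squared error divided by $\sigma^2\tau$ converges as $\Lambda\to\infty$. We have not treated unknown parameters, independent measurement errors, or a number of targets that grows with the frame rate.

## Appendix A: Model likelihood

Unless stated otherwise, time is measured in frames and distance in units of $\sigma\sqrt\Delta$. A target is then a standard Brownian motion $S$, and the clutter has intensity $\Lambda$. Put
$$\varepsilon=p^2/\Lambda,\qquad \kappa=\varepsilon/(4\pi),\qquad n_*=e^{1/\kappa}=\tau/\Delta.$$
We assume $\Lambda\ge\Lambda_0$, so that $\kappa\le1/\Lambda_0$ and $\varepsilon^2/p\le\Lambda_0^{-2}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We enlarge $\Lambda_0$ finitely many times, and no other constant depends on it.

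Let $g_t$ be the $N(0,tI)$ density, and note that $g_t^2=g_{t/2}/(4\pi t)$. Let $Y_j$ be the $j$th frame, regarded as a counting measure. We write $Q$ for the law of pure clutter and $P$ for the law with one target.

By the Mecke formula, adding a point with density $f$ to a frame of clutter gives a law with density $\Lambda^{-1}\int f\,dY_j$ relative to the clutter. If $S(0)\sim N(0,vI)$, $v\ge0$, the likelihood ratio of the first $n$ frames is therefore
$$L_{v,n}=\sum_{r=0}^n(1-p)^{n-r}\Big(\frac p\Lambda\Big)^r\sum_{1\le j_1<\dots<j_r\le n}\int g_{v+j_1}(x_1)\prod_{i=2}^rg_{j_i-j_{i-1}}(x_i-x_{i-1})\prod_{i=1}^rY_{j_i}(dx_i).\tag{A1}$$
It cannot decrease when points are added.

Put $\eta_j(dx)=(p/\Lambda)Y_j(dx)-p\,dx$. Substituting in (A1) and integrating out the Lebesgue factors gives
$$L_{v,n}=1+\sum_{r=1}^n\ \sum_{1\le j_1<\dots<j_r\le n}\int g_{v+j_1}(x_1)\prod_{i=2}^rg_{j_i-j_{i-1}}(x_i-x_{i-1})\prod_{i=1}^r\eta_{j_i}(dx_i).\tag{A2}$$
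Under $Q$ the $\eta_j$ are independent and centered, and
$$E_Q[\eta_j(f_1)\eta_j(f_2)]=\varepsilon\int f_1f_2,\qquad E_Q[\eta_j(f_1)\eta_j(f_2)\eta_j(f_3)]=\frac{\varepsilon^2}p\int f_1f_2f_3.\tag{A3}$$
The terms of (A2) are thus orthogonal, and
$$\operatorname{Var}_QL_{v,n}=\sum_{r\ge1}\ \sum_{1\le j_1<\dots<j_r\le n}\frac\kappa{v+j_1}\prod_{i=2}^r\frac\kappa{j_i-j_{i-1}}.\tag{A4}$$

## Appendix B: Technical lemmas

Define
$$U(n)=\sum_{r\ge0}\ \sum_{u_1+\dots+u_r\le n}\ \prod_{i=1}^r\frac\kappa{u_i},$$
where the $u_i$ are positive integers. We will use the inequality
$$\sum_{u\ge1}u^{-1}e^{-u/a}=-\log(1-e^{-1/a})\le\log(1+a),\qquad a>0.\tag{A5}$$

**Lemma 1.** *$E_QL_{0,n}^2\le\kappa^{-1}e^{3n/n_*}$ and $E_QL_{v,n}^2\le1+n(v+1)^{-1}e^{3n/n_*}$.*

*Proof.* By (A4), $E_QL_{0,n}^2=U(n)$ and $\operatorname{Var}_QL_{v,n}\le\kappa nU(n)/(v+1)$. Take $a=n_*/e-1\ge n_*/3$, so that $\kappa\log(1+a)=1-\kappa$. Bound the indicator of $\sum u_i\le n$ by $e^{(n-\sum u_i)/a}$. Then (A5) gives $U(n)\le e^{n/a}\sum_r(1-\kappa)^r\le\kappa^{-1}e^{3n/n_*}$. ∎

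For a constant $\theta\ge1$ put $m=\lfloor e^{-\theta}n_*\rfloor-1$. Once $\theta$ is chosen, we take $\Lambda_0$ so large that $m\ge e^{-\theta-1}n_*\ge10$ and $\kappa(\theta+1)\le1/2$.

**Lemma 2.** *If $\theta$ and $\Lambda_0$ are large enough, then $E_QL_{m,m}^3\le2$.*

*Proof.* Expand the cube using (A2). A term has mean zero if some frame occurs in exactly one of its three factors. Let $S^1,S^2,S^3$ be independent copies of the target. By (A3), the third moment is a sum over times $j_1<\dots<j_r\le m$, and over a choice of *collision* at each time, of the expected product of the collision factors. These factors are
$$\varepsilon\,\delta(S^a-S^b)\quad\text{for a pair }\{a,b\},\qquad(\varepsilon^2/p)\,\delta(S^1-S^3)\delta(S^2-S^3)\quad\text{for the triple}.$$
The expectation of a product of delta functions means the density at zero of the corresponding Gaussian vector.

We evaluate each term from the last collision backward. At each stage the function of the three positions has the form $\int e^{i\omega\cdot x}\nu(d\omega)$, where $\nu$ is a positive measure on $\{\omega\in(\mathbb R^2)^3:\omega_1+\omega_2+\omega_3=0\}$. Initially $\nu$ is the unit mass at $0$. In this proof, $dq$, $dq'$ and $dz$ denote Lebesgue measure on $\mathbb R^2$ divided by $(2\pi)^2$. The measure $\nu$ evolves as follows.

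- A gap of $u$ frames multiplies it by $e^{-u|\omega|^2/2}$.
- A pair collision keeps the frequency $q$ of the third path. It replaces the other two by $-q/2\pm z$, with $z$ integrated against $\varepsilon\,dz$. In these coordinates $|\omega|^2/2=3|q|^2/4+|z|^2$.
- A triple collision replaces both $q$ and $z$, integrating them against $(\varepsilon^2/p)\,dq\,dz$.
- After the gap from $j_1$ back to $0$, the initial law contributes $e^{-m|\omega|^2/2}$, and we take the total mass.

The gaps $u_i$ sum to $j_r\le m$. All weights are positive, so we may multiply by $e\prod_ie^{-u_i/m}\ge1$ and then sum each gap over all positive integers. A gap now has weight
$$G(\omega)=\sum_{u\ge1}e^{-u(|\omega|^2/2+1/m)}\le(|\omega|^2/2+1/m)^{-1}.$$
Put
$$b(q)=\int G\,dz=\frac1{4\pi}\sum_{u\ge1}u^{-1}e^{-u(3|q|^2/4+1/m)}.$$
By (A5), $\varepsilon b(q)\le\kappa\log(1+m)\le1-\kappa\theta$. A run of consecutive collisions of the same pair, without its last gap, therefore has total weight $\varepsilon\sum_{l\ge0}(\varepsilon b(q))^l\le4\pi/\theta$.

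Divide each sequence of collisions into *pieces*, which are maximal runs of one pair or single triple collisions. Let $F_l(q)$ be the total weight of the sequences of $l$ pieces that begin with a run of a specified pair, when the third path has frequency $q$. Let $F_l^*$ be the weight of those that begin with a triple collision. Then
$$F_1(q)\le\frac{4\pi}\theta\int Ge^{-m|\omega|^2/2}dz,\qquad F_1^*=\frac{\varepsilon^2}p\iint Ge^{-m|\omega|^2/2}dq\,dz,$$
$$F_{l+1}(q)\le\frac{4\pi}\theta\Big[2\int G(q,q',-q-q')F_l(q')\,dq'+b(q)F_l^*\Big],$$
$$F_{l+1}^*\le\frac{\varepsilon^2}p\int b(q)\big[3F_l(q)+F_l^*\big]dq.$$

Let $\phi(q)=(|q|^2+1/m)^{-1/2}$. We need three estimates. First,
$$\int G(q,q',-q-q')\phi(q')\,dq'\le\int\frac{2\,dq'}{|q'|\,(\phi(q)^{-2}+|q'|^2)}=\frac{\phi(q)}2.$$
Second, (A5) and $\log(1+x)\le\sqrt x$ give $b\le C\phi$. Also $4\pi b(q)\le-\log(1-e^{-3|q|^2/4})$ and $\phi(q)\le1/|q|$, so that $\int b\,(1+\phi)\,dq\le C$. Third, since $G\le m$,
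$$\int Ge^{-m|\omega|^2/2}dz\le\frac{e^{-3m|q|^2/4}}{4\pi}.$$
The right side is at most $Cm^{-1/2}\phi(q)$ and has integral at most $C/m$.

With $\rho=1/\theta+\varepsilon^2/p$, induction now gives
$$F_l\le(C\rho)^lm^{-1/2}\phi,\qquad F_l^*\le(C\rho)^lm^{-1/2}.$$
Since $\phi(0)=m^{1/2}$,
$$E_QL_{m,m}^3\le1+e\sum_{l\ge1}\big(3F_l(0)+F_l^*\big)\le1+4e\sum_{l\ge1}(C\rho)^l.$$
This is at most $2$ when $\rho$ is small. ∎

From now on $\theta$ is fixed. The next lemma supplies a local test whose advantage over guessing does not depend on the clutter level.

**Lemma 3.** *There is a $\{0,1\}$-valued function $W$ of the points of frames $1,\dots,m$ in the disc $\{|x|\le\sqrt m\}$ with two properties. It does not decrease when points are added. If $S(0)\sim N(0,mI)$, then $E_PW-E_QW\ge c_1$ for an absolute constant $c_1>0$.*

*Proof.* Let $L^\circ$ be obtained from $L_{m,m}$ by averaging over the clutter outside the disc, and let $W=1\{L^\circ>1\}$. Monotonicity follows from (A1).

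The expansion of $L^\circ$ is (A2) with every $x_i$ restricted to the disc. Because $g_t^2=g_{t/2}/(4\pi t)$, each term of (A4) is then multiplied by the probability that a Brownian motion from $0$ is in the disc at the times $(m+j_i)/2\le m$. By scaling, this probability is at least $c$. Keeping only $j_1\le m/2$, we get $\operatorname{Var}_QL^\circ\ge c\kappa U(m/2)$.

Let $H=\sum_{u\le m}1/u$, so that $1-\kappa(\theta+1)\le\kappa H\le1$. The probability law $1/(uH)$ on $\{1,\dots,m\}$ has mean $m/H$. By Markov's inequality, a sum of $r\le H/4$ independent draws from it is at most $m/2$ with probability at least $1/2$. Hence
$$U(m/2)\ge\frac12\sum_{0\le r\le H/4}(\kappa H)^r\ge\frac H8e^{-(\theta+1)/2}\ge\frac c\kappa.$$
Thus $\operatorname{Var}_QL^\circ\ge c$. Lemma 2 and Jensen's inequality give $E_Q|L^\circ-1|^3\le3$. By the Cauchy–Schwarz inequality,
$$E_PW-E_QW=\tfrac12E_Q|L^\circ-1|\ge\frac{(\operatorname{Var}_QL^\circ)^2}{2E_Q|L^\circ-1|^3}\ge c_1.\qquad∎$$

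The last lemma shows that what one frame reveals about the position is bounded by the evidence it gives that a target is present.

**Lemma 4.** *Suppose that the position before frame $j$ is observed has density $\pi\le1/(2\pi)$. Let $Z=1+\eta_j(\pi)$ be the likelihood ratio of that frame, let $\pi^+(dx)=\pi(x)(dx+\eta_j(dx))/Z$ be the posterior, and put $w=\varepsilon\|\pi\|_2^2$. Then $w/6\le E_P\log Z\le w$. For complex $f$ with $|f|\le1$,*
$$E_P|\pi^+(f)-\pi(f)|^2\le16w.$$

*Proof.* By (A3), $E_Q(Z-1)^2=w$ and $E_Q(Z-1)^3\le wp/(2\pi\Lambda)\le w$. For $z\ge0$,
$$\frac{(z-1)^2}{2(1+z)}\le(\sqrt z-1)^2\le z\log z-z+1\le(z-1)^2.$$
Since $E_P\log Z=E_Q[Z\log Z]$, the upper bound follows. The lower bound follows from
$$w^2\le E_Q\frac{(Z-1)^2}{1+Z}\cdot E_Q\big[(Z-1)^2(1+Z)\big]\le3w\,E_Q\frac{(Z-1)^2}{1+Z}.$$

Next, $\pi^+(f)-\pi(f)=N/Z$, where $N=\eta_j\big((f-\pi(f))\pi\big)$. We have $E_Q|N|^2\le4w$ and $|N|\le2Z$. Splitting according to whether $Z\ge1/2$,
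$$E_P|N/Z|^2\le2E_Q|N|^2+2Q(Z<1/2)\le16w.\qquad∎$$

## Appendix C: Propositions

A *block* consists of $Km$ consecutive frames. In *block units*, time is measured in blocks and distance in units of $\sqrt{Km}$, so that a target is again a standard Brownian motion.

**Proposition 1.** *For each $\delta>0$ there are constants $R,K$, depending only on $\delta$, and a $\{0,1\}$-valued test $T$ with the following properties in block units.*

*(a) $T$ depends only on the points of one block that lie within distance $3R$ of the origin.*

*(b) $Q(T=1)\le\delta$.*

*(c) If there is one target, alive throughout the block and starting at a given point within distance $1$ of the origin, then $P(T=0)\le\delta$.*

*Proof.* In this proof the time unit is $m$ frames and the length unit is $\sqrt m$. The target is a Brownian motion $B$ on $[0,K]$ with $|B(0)|\le\sqrt K$.

For $t\in\{0,\dots,K-1\}$ and $x\in\mathbb R^2$, apply the test of Lemma 3 to the frames in $(t,t+1]$, centered at $x$. Let $V(t,x)$ be its value minus $E_QW$. Given $B$, the fields $V(t,\cdot)$ are independent. The covariance kernel of each is bounded by $1$ and vanishes at distances greater than $2$, so it has norm at most $4\pi$ as an operator on $L^2(\mathbb R^2)$. The same holds under $Q$.

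Put $s(t,x)=E[V(t,x)\mid B]$. Monotonicity of $W$ gives $0\le s\le1$. Moreover $s(t,x)=0$ unless $x$ is within distance $1$ of $B([t,t+1])$. Hence $M_t=\int s(t,x)\,dx$ satisfies $EM_t^2\le C$.

Lemma 3 says that $E\int g_1(x-B(t))s(t,x)\,dx\ge c_1$. Choose an absolute constant $r$ with $\int_{|x|>r}g_1\le c_1/2$, and put
$$\mu_t=\int_{|x-B(t)|\le r}s(t,x)\,dx.$$
This is a function of the increments of $B$ on $[t,t+1]$. The $\mu_t$ are therefore independent and identically distributed, with $0\le\mu_t\le\pi r^2$ and $E\mu_t\ge c_1$.

Let $R\ge2r+2$, let $D=\{|x|\le2R\sqrt K\}$, and let $w_u(z)=u^{-1}1\{|z|\le2R\sqrt u\}$. Define
$$\Theta=\sum_{0\le t<t'<K}\iint_{D^2}w_{t'-t}(x'-x)V(t,x)V(t',x')\,dx\,dx',\qquad T=1\{\Theta\ge\tfrac14c_1^2K\log K\}.$$
Property (a) is clear. Under $Q$, the terms for different pairs $(t,t')$ are centered and uncorrelated. The covariance bound gives
$$E_Q\Theta^2\le C\sum_{t<t'}|D|\,\|w_{t'-t}\|_2^2\le CR^4K^2\log K.\tag{A6}$$
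Thus $Q(T=1)\le CR^4/\log K$.

With the target present, substitute $V=s+(V-s)$. This gives $\Theta=\Theta_0+\Theta_1+\Theta_2$, where $\Theta_i$ has degree $i$ in $V-s$. Conditionally on $B$, the bound (A6) applies to $\Theta_2$.

The linear term is $\Theta_1=\sum_t\int h_t(x)(V-s)(t,x)\,dx$, where
$$\|h_t\|_\infty\le\sum_{t'\ne t}\frac{M_{t'}}{|t-t'|},\qquad\|h_t\|_1\le4\pi R^2\sum_{t'}M_{t'}.$$
Therefore $E\Theta_1^2\le C\sum_tE\big[\|h_t\|_\infty\|h_t\|_1\big]\le CR^2K^2\log K$.

Outside an event of probability $C/R^2$, we have $\max_{t\le K}|B(t)-B(0)|\le R\sqrt K$. Since $s\ge0$, we then have
$$\Theta_0\ge\sum_{t<t'}\frac{\mu_t\mu_{t'}}{t'-t}-C\sum_{t<t'}\frac{1\{|B(t')-B(t)|>R\sqrt{t'-t}\}}{t'-t}.$$
For large $K$ the first sum has mean at least $\frac34c_1^2K\log K$. Changing one $\mu_t$ changes it by at most $C\log K$, so its variance is at most $CK\log^2K$ by the Efron–Stein inequality. The second sum has mean at most $CR^{-2}K\log K$.

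The inequalities of Markov and Chebyshev now give $P(T=0)\le C/R^2+CR^4/\log K$. Choose $R$ large and then $K$ large. ∎

We now fix the remaining constants. For a standard planar Brownian motion $B$ from $0$, put
$$C_1=\big(2Ee^{4(|B(1)|+2)}\big)^{1/2},\qquad C_2=2\sum_{z\in\mathbb Z^2}e^{-|z|}.$$
Choose $A$ so that
$$C_1C_2e^{-A/2}\le e^{-1},\tag{A7}$$
and apply Proposition 1 with $\delta=e^{-4A}$. Then $R$ and $K$ are absolute constants. The duration $h=Km\Delta$ of a block in the original units satisfies $c\tau\le h\le C\tau$.

Work in block units. Let $T(i,v)$ be the test for the block $(i,i+1]$ centered at $v\in\mathbb Z^2$. A *lattice path* $(v_a,\dots,v_b)$ is any sequence in $\mathbb Z^2$, and its cost is
$$\operatorname{cost}(v)=\sum_{i=a}^{b-1}\Big(A\,1\{T(i,v_i)=0\}+|v_{i+1}-v_i|\Big).$$
Call $(i,v)$ *touched* if a living target comes within distance $3R$ of $v$ during $(i,i+1]$. Call a path *clear* if $(i,v_i)$ is untouched for $a\le i<b$. For a given target $B$, let $v_i^*$ be the lattice point nearest to $B(i)$. Ties are always broken by a fixed rule.

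**Proposition 2.** *(a) Suppose there is one target, alive on $[a,b]$. Conditionally on everything up to time $a$,*
$$E\exp\{2\operatorname{cost}(v_a^*,\dots,v_b^*)\}\le C_1^{b-a}.$$

*(b) For any number of targets, let $\Xi$ be the sum of $e^{-\operatorname{cost}(v)}$ over the clear paths on $[a,b]$ with a prescribed first point, or with a prescribed last point. Conditionally on the target paths, $E\,\Xi\le(C_2e^{-A})^{b-a}$.*

*Proof.* (a) Condition on the past at time $i$. By Proposition 1(c) and the Cauchy–Schwarz inequality, the factor for step $i$ has expectation at most $(1+\delta e^{4A})^{1/2}(Ee^{4(|B(1)|+2)})^{1/2}=C_1$.

(b) Given the target paths, the tests along a clear path are independent and see only clutter. Each contributes a factor with expectation at most $\delta+e^{-A}\le2e^{-A}$. Now sum over the steps of the path. ∎

## Appendix D: Proof of Theorem 1

*Proof of (i).* Work in block units, and let $O_i=\sup_{i\le t\le i+1}|B(t)-B(i)|$. For an integer $n\ge1$, let $\hat v$ minimize the cost among lattice paths on $[0,n]$ with $v_0=0$. A minimizer exists, since only finitely many such paths have cost at most $An$. We estimate $B(t)$ by $\hat v_n$ for $n\le t<n+1$, and by $0$ for $t<1$.

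Let $a<n$ be the last index for which $(a,\hat v_a)$ is touched. There is one, since $(0,0)$ is touched. Then $|\hat v_a-v_{a+1}^*|\le d_a$, where $d_a=3R+2O_a+1$. Let $\hat c$ and $c_a^*$ be the costs of $\hat v$ and $v^*$ on $[a+1,n]$, and put $z=\hat v_{a+1}-v_{a+1}^*$.

Compare $\hat v$ with the path that follows $\hat v$ up to time $a$ and $v^*$ afterward. Minimality gives $|\hat v_{a+1}-\hat v_a|+\hat c\le d_a+c_a^*$. Hence
$$|z|+\hat c\le2d_a+c_a^*,\qquad|\hat v_n-v_n^*|\le|z|+\hat c+c_a^*\le2d_a+2c_a^*.\tag{A8}$$

For deterministic $a<b$, define
$$\Xi_{a,b}=\sum_{v\text{ clear on }[a+1,b]}\exp\{-|v_{a+1}-v_{a+1}^*|-\operatorname{cost}(v)\}.$$
Proposition 2(b) gives $E\,\Xi_{a,b}\le C(C_2e^{-A})^{b-a-1}$. For the last touched index $a$, the first inequality in (A8) implies $\Xi_{a,n}e^{2d_a+c_a^*}\ge1$. The second then gives
$$e^{|\hat v_n-v_n^*|/4}\le\sum_{a=0}^{n-1}\Xi_{a,n}^{1/2}\,e^{3d_a/2+c_a^*}.$$

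The variable $d_a$ has Gaussian tails and is determined by time $a+1$. By the Cauchy–Schwarz inequality, Proposition 2(a) and (A7), the expectation of the right side is at most $C\sum_{l\ge0}(C_1C_2e^{-A})^{l/2}\le C$.

The error at time $t$ is at most $|\hat v_n-v_n^*|+1+O_n$, and the unit of length is $\sigma\sqrt h\le C\sigma\sqrt\tau$. After the constant in the exponent is enlarged, Jensen's inequality gives (i). ∎

*Proof of (iii).* Return to frame units, in which $t_0=2n_*\log(1/\kappa)$. Let $\pi_i$ be the density of $S(i)$ given frames $1,\dots,i-1$. It is a mixture of translates of $g_1$, so Lemma 4 applies to it. Put $I_i=E_P\|\pi_i\|_2^2$.

The sequence $I_i$ is nonincreasing. Indeed, revealing $S(1)$ turns $\pi_{i+1}$ into a translate of a copy of $\pi_i$, and by Jensen's inequality it can only increase the expected squared norm.

The likelihood ratio $L_{0,i}$ is the product of the one-frame ratios $Z_1,\dots,Z_i$. By Lemmas 4 and 1,
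$$\frac{i\,\varepsilon I_i}6\le E_P\log L_{0,i}\le\log E_QL_{0,i}^2\le\log\frac1\kappa+\frac{3i}{n_*}.$$
Consequently
$$\varepsilon I_i\le24/n_*\qquad\text{for }i\ge t_0/2.\tag{A9}$$
The divergence in (iii) is the sum of $E_P\log Z_i\le\varepsilon I_i$ over the frames between the two death times. There are at most $u/\Delta+1$ of these, so (A9) proves (iii). ∎

*Proof of (ii).* We first show that the filter is spread over distances of order $\sqrt{n_*}$. Let $\chi_i(\omega)=E_P\big|\int e^{\mathrm i\omega\cdot x}\pi_i^+(dx)\big|^2$. Orthogonality of martingale increments and Lemma 4 give
$$\chi_i(\omega)\le e^{-|\omega|^2}\chi_{i-1}(\omega)+16\varepsilon I_i.$$
Let $t\ge t_0$ and $j=\lfloor t\rfloor$, so that $j\ge t_0/2+n_*+1$. Iterating from $i=\lceil t_0/2\rceil$ and using (A9),
$$\chi_j(\omega)\le e^{-n_*|\omega|^2}+\frac C{n_*(1-e^{-|\omega|^2})}.\tag{A10}$$

Put $S^\circ=S(j+\frac12)$. We reveal $S(2j+1)$, which can only help the estimate and makes the frames after $2j$ irrelevant. Let $f$ be the density of $S^\circ$ given frames $1,\dots,j$. Let $f'$ be the same filter run backward from $S(2j+1)$ through frames $2j,\dots,j+1$. Since $g_u$ is symmetric, the posterior density of $S^\circ$ is proportional to $ff'$.

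Write $F=f(S^\circ+\cdot)$ and $F'=f'(S^\circ+\cdot)$. The increments of $S$ on the two sides of $j+\frac12$ are independent, and the clutter is translation invariant. So $F$ and $F'$ are independent, and by time reversal they have the same law. If $S'$ is a fresh draw from the posterior, then
$$P(|S'-S^\circ|\le r)=E\,\frac{\int_{|x|\le r}FF'}{\int FF'}.\tag{A11}$$

*The numerator.* The function $\Gamma=EF$ has Fourier transform
$$\hat\Gamma(\omega)=E\big[\hat f(\omega)e^{-\mathrm i\omega\cdot S^\circ}\big]=E|\hat f(\omega)|^2=e^{-|\omega|^2/2}\chi_j(\omega)\le\min\Big\{1,\frac C{n_*|\omega|^2}\Big\},$$
where the last step uses (A10). The Hausdorff–Young inequality gives $\|\Gamma\|_4\le C\|\hat\Gamma\|_{4/3}\le Cn_*^{-3/4}$. Therefore
$$E\int_{|x|\le r}FF'=\int_{|x|\le r}\Gamma^2\le Cr\,n_*^{-3/2}.\tag{A12}$$

*The denominator.* Let $f_0$ be the translate of $F$ with mean zero, and write $F=f_0(D+\cdot)$. Then $D$ is $S^\circ$ minus the mean of $f$. Given $f_0$, it has density $f_0$, and $E|D|^2\le Cn_*$ by part (i).

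Define the independent copy $(f_0',D')$ from $F'$ in the same way. Let $\psi$ be the conditional density of $D-D'$ given $(f_0,f_0')$. Then $\int FF'=\psi(D-D')$. For $\alpha,\rho>0$ it follows that
$$P\Big(\int FF'\le\frac\alpha{n_*}\Big)\le P(|D-D'|>\rho\sqrt{n_*})+\pi\rho^2\alpha\le\frac C{\rho^2}+\pi\rho^2\alpha.\tag{A13}$$

Combining (A11)–(A13) with $r=\beta\sqrt{n_*}$ gives
$$P(|S'-S^\circ|\le\beta\sqrt{n_*})\le C/\rho^2+\pi\rho^2\alpha+C\beta/\alpha.$$
Choose $\rho$, then $\alpha$, then $\beta$ so that the right side is at most $1/2$. The minimal mean squared error for $S^\circ$ equals $\frac12E|S'-S^\circ|^2$, and so it is at least $\beta^2n_*/4$.

Finally, $E|S(t)-S^\circ|^2\le1$. Every estimate of $S(t)$ thus has root mean squared error at least $\beta\sqrt{n_*}/2-1$. This is at least $\beta\sqrt{n_*}/4$ when $\Lambda_0$ is large. Since $\sigma^2\Delta n_*=\sigma^2\tau$, part (ii) follows. ∎

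## Appendix E: Proof of Theorem 2

It suffices to work conditionally on $\mathcal H$ and under the reference law. The actual joint law of paths and data has a density with respect to the reference joint law, and this density depends only on the paths and not on $k$. Convergence in probability, tightness and almost sure statements therefore carry over, and they can then be integrated over $\mathcal H$. Let $M$ be the number of targets.

*Proof of (i).* If $\Lambda<\Lambda_0$, add artificial clutter to reach $\Lambda_0$. This multiplies $\tau_k$ by at most the constant $e^{4\pi\Lambda_0/p^2}$. We work in block units and put $\ell=\lceil(\gamma+3)\log(1/h)\rceil$, with $\gamma=1$ if no summability is assumed.

We use two almost sure properties of the paths. First, planar Brownian motion does not hit points, so the space-time graphs of different targets are disjoint compact sets. Points on different graphs are therefore separated in time or in space by an amount whose ratio to $\ell$ tends to infinity, uniformly over the points. Second, by Lévy's modulus of continuity, for all large $k$ no target moves more than $C\ell$ during any $6\ell$ blocks.

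**Step 1: Confirmed points.** Let $\mathcal C$ be the set of $(i,v)$, with $0\le i\le1/h-\ell$ and $|v|\le1/h$, from which there starts a lattice path of $\ell$ steps and cost at most $A\ell/2$.

By Proposition 2(b) and (A7), the probability that a *clear* path of this kind starts at a given $(i,v)$ is at most $(C_2e^{-A/2})^\ell\le e^{-\ell}$.

Next fix a target, and compute the tests from the clutter and that target alone. By Proposition 2(a), a given segment of $\ell$ steps of $v^*$ within its lifetime has cost above $A\ell/2$ with probability at most $(C_1e^{-A})^\ell\le e^{-\ell}$. For large $k$ no other target enters the windows along $v^*$, so these tests agree with the actual ones.

By a union bound, these exceptional events have total probability at most $C(1+M)h^\gamma$. This tends to zero, and it is summable if $\sum\tau_k^\gamma<\infty$. Outside them, and for large $k$:

(a) if a target is alive on $[i,i+\ell]$, then $(i,v_i^*)\in\mathcal C$;

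(b) every point of $\mathcal C$ is within $\ell$ in time and $A\ell/2+3R$ in space of a point on the graph of some target.

**Step 2: Tracks and events.** Link two points of $\mathcal C$ if they differ by at most $3\ell$ in time and $C_3\ell$ in space, where $C_3$ is a large absolute constant. For each target, the points in (a) form a linked chain. By the modulus of continuity, every point assigned to that target by (b) is linked to this chain. By the separation of the graphs, points assigned to different targets are not linked. The connected components of $\mathcal C$ therefore correspond one-to-one to the targets.

Estimate the position of a target at time $t$ by that of a point of its component nearest to $t$ in time. The error is at most $C\ell$ throughout its life. In the original units this is $C\sigma\sqrt h\,\ell$, which is the stated bound.

The first and last times of a component are within $2\ell$ of the beginning and ending of its target. Discard the first times within $2\ell$ of $0$ and the last times within $2\ell$ of $1/h$. Group the remaining ones that are within $4\ell$ of each other. Distinct events are separated by a time of order $1/h$, so for large $k$ the groups are exactly the events. The numbers of endings and beginnings in a group give its type, and the components involved give its parents and children.

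This proves the three listed properties. The Borel–Cantelli lemma gives the almost sure version.

**Step 3: Event times.** Fix a target. Let $\mathcal N$ be the set of lattice points in the observation period that are within $3\ell$ in time and $C_3\ell$ in space of a point of its component. With probability tending to one, the tests at points of $\mathcal N$ involve no other target. We may therefore analyze them as if this target were alone.

Extend its Brownian path, undetected, by one block at each end, so that $v^*$ is defined across the two incomplete blocks. With probability tending to one, the part of $v^*$ in the observation period lies in $\mathcal N$. Proposition 2(a) remains true with an extra factor $e^{2A}$ for each incomplete block.

Give a path of $l$ steps the score $Al/2-\operatorname{cost}(v)$, and let $\hat v$ maximize the score among all paths in $\mathcal N$. Its first and last times are our refined estimates of the beginning and ending.

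We first check that $\hat v$ is not clear. The lifetime contains $l^*$ complete blocks, where $l^*$ is of order $1/h$. By Proposition 2(a) and (A7), the score of $v^*$ over them exceeds $\ell$ with probability at least $1-e^{\ell-l^*}$. By Proposition 2(b), the probability that some clear path starting in $\{|v|\le2/h\}$ has score at least $\ell$ is at most $Ch^{-3}e^{-\ell}\sum_{l\ge0}e^{-l}$. So with probability tending to one, $\hat v$ has a touched index. We discard the exceptional events so far, whose probability tends to zero.

Suppose the target ends at an event, and let $j$ be its ending time rounded up to an integer. Let $a\le j-1$ be the last touched index of $\hat v$, and let $b$ be the last time of $\hat v$. Put $l_1=j-a-1$ and $l_2=b-a-1$. Let $\hat c$ be the cost of $\hat v$ on $[a+1,b]$, let $c^*$ be the cost of $v^*$ on $[a+1,j]$, and define $z$ and $d_a$ as in Appendix D.

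Replacing the part of $\hat v$ after $a$ by $v^*_{a+1},\dots,v_j^*$ cannot increase the score. As in (A8), this gives
$$|z|+\hat c-Al_2/2\le2d_a+c^*-Al_1/2.\tag{A14}$$
For fixed $a$ and $b$, the probability that some clear path satisfies (A14) is at most
$$\big(e^{Al_2/2}E\,\Xi_{a,b}\big)^{1/2}\big(e^{-Al_1/2}Ee^{2d_a+c^*}\big)^{1/2}\le Ce^{-(l_1+l_2)/2}.$$
This uses Markov's inequality with exponent $1/2$, the Cauchy–Schwarz inequality, Proposition 2 and (A7). Since $|b-j|\le l_1+l_2$, summing over $(l_1,l_2)$ shows that $b-j$ is tight.

For a beginning, let $(j,j+1]$ be the first block that meets the lifetime. Let $a\ge j$ be the first touched index of $\hat v$, and let $b\le a$ be its first time. Replace the part of $\hat v$ before $a$ by $v_j^*,\dots,v_{a-1}^*$. This yields (A14) with $l_1=a-j$, $l_2=a-b$ and $z=\hat v_a-v_a^*$, where $\hat c$ and $c^*$ are now the costs on $[b,a]$ and $[j,a]$.

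The same probability bound holds. We use Proposition 2(b) with a prescribed last point, together with $Ee^{2d_a+c^*}\le(Ee^{4d_a}\,Ee^{2c^*})^{1/2}$.

Each event time is therefore estimated, from any one of its targets, to within $O_P(1)$ blocks. This is $O_P(\tau_k)$. ∎

*Proof of (ii).* Along the subsequence, $n_*=k\tau_k\to\infty$, so $\Lambda\ge\Lambda_0$ for large $k$. Consider one target under the reference law. It is alive in $n\le k$ frames. In frame units, its position in the first of them has variance $v+1\ge k/\sigma^2$ per coordinate. By Lemma 1, its likelihood ratio $L$ satisfies
$$E_QL^2\le1+\sigma^2e^{3/\tau_k},$$
which is bounded. By the Cauchy–Schwarz inequality, tests $\varphi_k\in[0,1]$ with $E_Q\varphi_k\to0$ also have vanishing expectation when this target is present.

For $M$ targets, let $\varphi_k'(Y)$ be the expectation of $\varphi_k$ after the detections of target $M$ are added to $Y$. By the case of one target, $E_Q\varphi_k'\to0$. The targets are independent under the reference law, so we may apply the same argument to $\varphi_k'$ and the remaining $M-1$ targets. Induction proves (ii).

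For the final assertion, sufficiency is part (i). For necessity, suppose that $\tau_k\not\to0$ and that $\hat M_k$ estimates $M$ consistently. Since $P(M=0)>0$, we have $Q(\hat M_k\ne0)\to0$. By (ii), $P(\hat M_k\ne0)\to0$ along a subsequence. This contradicts $P(M>0)>0$. ∎
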